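\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathscr D}
\newcommand{\T}{{\rm T}}
\newcommand{\ve}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\begin{frontmatter}
\title{Limits of the parameter and bound estimates in fractional order adaptive backstepping under recurrent excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The adaptive backstepping controller of Sheng, Wei, Cheng and Wang contains two estimators, one of order $\beta$ for the unknown parameter and one of order $\rho<1$ for the disturbance bound. Both can compensate the same uncertainty, and this paper determines how they finally share it. We study the error system for arbitrary orders $\alpha_i,\beta\in(0,1]$. The regressors are assumed to be bounded, to follow recurrent (for example, almost periodic) nominal signals up to a Lipschitz error, and to satisfy a span condition. The errors and estimates are then bounded for every bounded disturbance. Suppose also that the disturbance is asymptotically recurrent, jointly with the regressors, and that the feedback gains dominate the state dependence of the regressors. Then the errors tend to zero, and the sign of $\beta-\rho$ decides what is estimated. For $\beta>\rho$, the estimates approach the Chebyshev fits of the uncertainty and the least sufficient switching gain, unless the initial gain already exceeds it. For $\beta=\rho$, they converge to the projection of the initial guess onto the set of consistent parameter and bound pairs. For $\beta<\rho$, the matched parameters return to their initial guess in spite of persistent excitation.
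\end{abstract}
\end{frontmatter}

\section{Introduction}\label{S1}
A standard way to control an uncertain and disturbed plant is to combine a gradient estimate $\hat\theta$ of the parameter with a switching term whose gain $\hat D$ estimates the disturbance bound. The two devices overlap, because a wrong parameter can be covered by a larger gain. With an integer order update law the gain can only grow, so its final value depends on the transient and may be far too large. This has motivated redesigned laws, such as those of Plestan et al.\ \cite{Plestan} and of Utkin and Poznyak \cite{Utkin}.

For incommensurate fractional order systems (FOS) with dead zone and saturation, Sheng, Wei, Cheng and Wang \cite{Sheng} update $\hat\theta$ and $\hat D$ by Caputo equations of orders $\beta$ and $\rho$. These orders are independent of the plant and of each other. They are offered as design freedom, and both equal $0.9$ in the simulations. It is natural to ask what the two estimates converge to, and whether the orders have a say in it.

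Earlier work leaves this open. Aguila-Camacho and Duarte-Mermoud \cite{Aguila} prove boundedness, and convergence in the mean, for several fractional error models. Gallegos and coauthors give conditions for convergence and robustness, including mixed order systems \cite{Gal17,Gal18,Gal19}. Li, Wen and Zou \cite{Li} use a fractional bound estimator for commensurate FOS, and note that convergence to the true bound is not among their objectives. For integer order laws without a disturbance, Boffi and Slotine \cite{Boffi} show that an estimate which converges to an interpolating parameter selects the one nearest to its initial value. Autonomous Volterra equations with a single kernel have a classical asymptotic theory \cite{Baillon,Clement}. Three features of the present problem lie outside these results.
\begin{itemize}
\item A persistent disturbance leaves a whole convex set of consistent parameter and bound pairs, even under persistent excitation.
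\item Two estimators of different orders compete within this set.
\item The system is time varying, discontinuous and incommensurate, so even boundedness requires proof.
\end{itemize}

This paper answers the question under the recurrence, span and gain conditions stated in Assumptions 1 and 2 and Theorem \ref{T1}. First, the error system is shown to be bounded for all orders. Second, the estimates are shown to solve one of three convex programs, according to whether $\beta<\rho$, $\beta=\rho$ or $\beta>\rho$. In the last case, starting from zero gain, the unmodified loop performs a best uniform approximation of the uncertainty. Third, conditions are given under which the parameter and the amplitude of the disturbance are both identified exactly. We know of no earlier result that determines these limits.

Section \ref{S2} states the problem and three lemmas. Section \ref{S3} contains the theorem and its consequences. Two examples are solved in Section \ref{S4}, and Section \ref{S5} concludes.

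\section{Preliminaries}\label{S2}
After normalization and input decomposition, the plant of \cite{Sheng} is
\[
\D^{\alpha_i}x_i=x_{i+1}+\psi_i+\varphi_i^\T\theta\quad(i<n),\qquad
\D^{\alpha_n}x_n=b\,w(v)+\psi_n+\varphi_n^\T\theta+d,
\]
with output $y=x_1$. Here $\theta\in\mathbb R^q$ is unknown, $w(v)$ is the saturated input, and $d$ is the sum of the external disturbance and the residue of the dead zone. The controller of \cite[Theorem 1]{Sheng} uses a stable auxiliary filter $\lambda$ driven by $w-v$, and error variables $\ve_i$ with $y-r=\ve_1+\lambda_1$, where $r$ is the reference. Whenever the derivatives in that controller exist, it yields
\begin{equation}\label{sys}
\left\{\begin{aligned}
\D^{\alpha_i}\ve_i&=-c_i\ve_i+\ve_{i+1}+\varphi_i^\T(\theta-\hat\theta),\qquad i<n,\\
\D^{\alpha_n}\ve_n&=-c_n\ve_n+\varphi_n^\T(\theta-\hat\theta)+d-\hat D\sigma,\\
\D^\beta\hat\theta&=\Lambda\textstyle\sum_{i=1}^n\ve_i\varphi_i,\qquad \hat\theta(0)=\theta_0,\\
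\D^\rho\hat D&=\xi|\ve_n|,\qquad \hat D(0)=D_0\ge0 .
\end{aligned}\right.
\end{equation}
This error system is our object. The function $\sigma$ is measurable, with $|\sigma|\le1$ and $\sigma\ve_n=|\ve_n|$. The matrix $\Lambda$ is symmetric positive definite and $\xi>0$. We allow $\alpha_i,\beta\in(0,1]$ and require $\rho\in(0,1)$. As with the gains of \cite{Sheng}, there is $c>0$ such that
\[
\textstyle\sum_{i\le n}c_i\zeta_i^2-\sum_{i<n}\zeta_i\zeta_{i+1}\ge c|\zeta|^2\qquad(\zeta\in\mathbb R^n).
\]

Let $I^\gamma$ be convolution with $t^{\gamma-1}/\Gamma(\gamma)$, and let $I^0$ be the identity. The Caputo derivative of a continuous function is the distribution $\D^\gamma u=\frac{\rm d}{{\rm d}t}I^{1-\gamma}(u-u(0))$. Functions inside a convolution are extended by zero to $t<0$. A \emph{solution} of (\ref{sys}) is continuous on $[0,\infty)$ and satisfies the corresponding integral equations. Uniqueness is not needed. Note that $\hat D\ge D_0$.

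Call a bounded measurable signal $z^0$ \emph{recurrent} if, for each of its values $z$ and each $\delta>0$, there are $\tau,T>0$ such that every time interval of length $T$ contains an interval of length $\tau$ on which $|z^0-z|\le\delta$. Bohr almost periodic signals and right continuous bounded periodic signals are recurrent. Along a solution, we regard $\varphi_i$ and $d$ as functions of time.

\medskip\noindent\textbf{Assumption 1.} \textit{The functions $\varphi_i$ and $d$ are bounded and measurable. There are a recurrent signal $z^0=(\varphi_1^0,\dots,\varphi_n^0,d^0)$ and $\ell\ge0$ such that $|\varphi_i-\varphi_i^0|\le\ell|\ve|+o(1)$ as $t\to\infty$.}

\medskip\noindent\textbf{Assumption 2.} \textit{The vectors $\varphi_i^0(t)$, $i\le n$, $t\ge0$, span $\mathbb R^q$. For $i<n$, the function $\varphi_i$ takes values in $U=\operatorname{span}\{\varphi_j^0(t):j<n,\ t\ge0\}$.}

\begin{remark}\label{R1}
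Suppose that $\varphi_i=\Phi_i(y)$ with $\Phi_i$ bounded and $\ell$-Lipschitz, and that $r$ and the external disturbance are almost periodic. If saturation is eventually inactive, then $\lambda_1\to0$ and Assumption 1 holds with $\varphi_i^0=\Phi_i(r)$. One can take $d^0$ with $d-d^0\to0$ if there is no dead zone, or if the input eventually stays on one side of it. We make no claim that saturation does cease.

The first half of Assumption 2 amounts to persistent excitation of the nominal regressors. The second half is automatic if $U=\mathbb R^q$, and in the matched case $\varphi_1=\dots=\varphi_{n-1}=0$, where we take $U=\{0\}$.
\end{remark}

Put $k_\gamma(t)=t^{-\gamma}/\Gamma(1-\gamma)$ for $\gamma<1$, and let $k_1$ be the unit mass at $0$. Inequalities involving $\D^\gamma$ are meant as distributions, so they survive convolution with nonnegative kernels. The first lemma is a form of the well known fundamental identity for such operators; see \cite{Zacher}.

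\begin{lemma}\label{L1}
Let $0<\gamma\le1$ and $u=u_0+I^\gamma f$, with $f$ locally bounded. If $V$ is convex and $C^1$, then $\D^\gamma V(u)\le\nabla V(u)^\T f$. For every constant vector $a$,
\begin{equation}\label{sharp}
\D^\gamma|u-a|^2+k_\gamma|u-u_0|^2\le2(u-a)^\T f .
\end{equation}
\end{lemma}
\begin{proof}
For $\gamma=1$ this is the chain rule. For $\gamma<1$ and $u\in C^1$,
\[
\D^\gamma u(t)=k_\gamma(t)(u(t)-u_0)+\int_0^t|k_\gamma'(t-s)|\,(u(t)-u(s))\,{\rm d}s .
\]
Apply this to $u$ and to $V(u)$. By convexity,
\[
\nabla V(u)^\T f-\D^\gamma V(u)\ge k_\gamma\big[V(u_0)-V(u)-\nabla V(u)^\T(u_0-u)\big],
\]
which gives both claims. In general, approximate $f$ in $L^p_{\rm loc}$, $1/\gamma<p<\infty$, by functions in $C_c^\infty(0,\infty)$. The corresponding $u$ converge locally uniformly, and the inequalities pass to the limit.
\end{proof}

For $L>0$, let $\chi_L=L^{-1}\mathbf 1_{[0,L]}$. Let $m_{\gamma,L}(t)=L^{-\gamma}t^{\gamma-1}E_{\gamma,\gamma}(-(t/L)^\gamma)$. This is a positive decreasing probability density with Laplace transform $1/(1+(Ls)^\gamma)$ \cite{Gorenflo}. The use of such positive resolvents goes back to \cite{Clement}.

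\begin{lemma}\label{L2}
Let $0<\gamma\le1$ and let $u$ be continuous.
\begin{itemize}
\item[(i)] The increment $I^\gamma f(t)-I^\gamma f(t-s)$ is the convolution of $f$ with a kernel of $L^1$ norm at most $Cs^\gamma$. Also $|\chi_L*\D^\gamma u(t)|\le CL^{-\gamma}\sup_{[0,t]}|u|$.
\item[(ii)] $L^\gamma m_{\gamma,L}*\D^\gamma u=u-m_{\gamma,L}*u-u(0)\int_t^\infty m_{\gamma,L}$. If $L\ge1$, then $L^\gamma m_{\gamma,L}\ge m_{\gamma,1}$.
\item[(iii)] $m_{\gamma,L}=\int_0^\infty\chi_{xL}\,\mu({\rm d}x)$ for a probability measure $\mu$ independent of $L$.
\end{itemize}
\end{lemma}
\begin{proof}
The norm in (i) is at most $2s^\gamma/\Gamma(1+\gamma)$, and $L\chi_L*\D^\gamma u$ is an increment of $I^{1-\gamma}(u-u(0))$. Laplace transformation of the kernels gives the identity in (ii), and also
\[
L^\gamma m_{\gamma,L}-m_{\gamma,1}=(L^\gamma-1)\,m_{\gamma,L}*m_{\gamma,1}.
\]
For (iii), take $\mu({\rm d}x)=-x\,m_{\gamma,1}'(x)\,{\rm d}x$.
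\end{proof}

The next lemma handles all the plant orders with one kernel.

\begin{lemma}\label{L3}
For $\kappa>0$, put $h=m_{1,1}*m_{\alpha_1,L_1}*\dots*m_{\alpha_n,L_n}$, where $L_i^{-\alpha_i}=\kappa$. If $u=u_0+I^{\alpha_i}f$ is scalar and $f$ is locally bounded, then
\[
h*(2uf+\kappa u^2)\ge-h*\big(k_{\alpha_i}\min\{u_0^2,2|u_0u|\}\big).
\]
Moreover, $h*k_{\alpha_i}$ is bounded and tends to zero.
\end{lemma}
\begin{proof}
By (\ref{sharp}),
\[
2uf+\kappa u^2\ge\big(\tfrac{\rm d}{{\rm d}t}I^{1-\alpha_i}+\kappa\big)u^2-k_{\alpha_i}\big(u_0^2-(u-u_0)^2\big).
\]
Convolution with $m_{\alpha_i,L_i}$ turns the first term on the right into $\kappa u^2\ge0$. The last bracket is at most $\min\{u_0^2,2|u_0u|\}$. The final claim holds for $m_{1,1}*k_{\alpha_i}$, since $m_{1,1}(t)=e^{-t}$, and is preserved by integrable kernels.
\end{proof}

\section{Main Results}\label{S3}
\subsection{The consistent set}
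Define
\[
\Theta=\theta+U^\perp,\qquad
G(\vartheta)=\max\Big\{D_0,\ \sup_{t\ge0}\big|d^0(t)+\varphi_n^0(t)^\T(\theta-\vartheta)\big|\Big\},
\]
and let $\mathcal C=\{(\vartheta,K):\vartheta\in\Theta,\ K\ge G(\vartheta)\}$. The points of $\mathcal C$ are the constant estimates with $K\ge D_0$ for which $\ve\equiv0$ solves the nominal error equations. In the language of set membership identification \cite{Milanese}, they are the pairs that the data do not falsify. Put
\begin{equation}\label{prog}
S=\operatorname*{arg\,min}_{\vartheta\in\Theta}
\begin{cases}
(\vartheta-\theta_0)^\T\Lambda^{-1}(\vartheta-\theta_0),&\beta<\rho,\\[2pt]
(\vartheta-\theta_0)^\T\Lambda^{-1}(\vartheta-\theta_0)+\xi^{-1}(G(\vartheta)-D_0)^2,&\beta=\rho,\\[2pt]
G(\vartheta),&\beta>\rho.
\end{cases}
\end{equation}
The function $G$ is convex and Lipschitz, and Assumption 2 makes it coercive on $\Theta$. Hence $S$ is nonempty, compact and convex, and it is a single point if $\beta\le\rho$. In every case $G$ has a constant value $K^*$ on $S$.

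\subsection{Limits of the estimates}
\begin{theorem}\label{T1}
Consider any solution of (\ref{sys}) that satisfies Assumptions 1 and 2.
\begin{itemize}
\item[(a)] The signals $\ve$, $\hat\theta$ and $\hat D$ are bounded.
\item[(b)] If, in addition, $d-d^0\to0$ and
\begin{equation}\label{gain}
\ell\max_{\vartheta\in S}|\theta-\vartheta|<c,
\end{equation}
then, as $t\to\infty$,
\[
\ve(t)\to0,\qquad \dist(\hat\theta(t),S)\to0,\qquad \hat D(t)\to K^* .
\]
\end{itemize}
\end{theorem}

Condition (\ref{gain}) is automatic if $\ell=0$ or $S=\{\theta\}$. Otherwise it holds for large $c_i$, since $S$ does not depend on them. The program (\ref{prog}) comes from the second term of (\ref{sharp}), which Lyapunov arguments usually discard. That term pulls each estimate towards its initial value with weight $t^{-\beta}$ or $t^{-\rho}$, and the smaller order prevails.

\begin{proof}
We prove both parts together, by measuring all signals against their running maximum.

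\medskip\noindent\emph{Step 0. Set-up.}
Multiplying parameters by $\Lambda^{-1/2}$ and regressors by $\Lambda^{1/2}$, we may take $\Lambda=I$. The products $\varphi_i^\T(\theta-\vartheta)$ do not change. To remove the initial errors of the first $n-1$ equations later, let $e_n=0$ and solve the linear Volterra system
\begin{equation}\label{aux}
\begin{aligned}
\D^{\alpha_i}e_i&=-c_ie_i+e_{i+1}-\varphi_i^\T\eta,& e_i(0)&=\ve_i(0)\quad(i<n),\\
\D^\beta\eta&=\textstyle\sum_{i<n}e_i\varphi_i,&\eta(0)&=0 .
\end{aligned}
\end{equation}
Then $\eta(t)\in U$. Put $M(t)=1+\sup_{[0,t]}(|\hat\theta|+\hat D+|\eta|)$. We consider two cases.
\begin{itemize}
\item Case I: $M\to\infty$. Here we put $\kappa=c$.
\item Case II: $M$ is bounded and the hypotheses of (b) hold. Here $\kappa>0$ is the difference of the two sides of (\ref{gain}), in the original coordinates.
\end{itemize}
In both cases we shall prove that
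\begin{equation}\label{goal}
|\ve|+|\eta|+\dist(\hat\theta,S)+|\hat D-K^*|=o(M).
\end{equation}
In Case I this gives $M\le C+M/2$, a contradiction. So $M$ is bounded, and (a) follows from the bound $\ve=O(M)$ below. In Case II, (\ref{goal}) is (b).

Let $h$ be the kernel of Lemma \ref{L3}. In both cases there is a bounded function $\omega\ge0$ with $\omega=o(M)$ such that
\begin{equation}\label{res}
|d+\varphi_n^\T(\theta-\vartheta)|\le K^*+(c-\kappa)|\ve|+\omega\qquad(\vartheta\in S).
\end{equation}
Indeed, a constant will do in Case I, and in Case II this follows from Assumption 1 and $d-d^0\to0$. Likewise $d-d^0=o(M)$ in both cases.

Apply Lemma \ref{L2}(ii) with $L^{-\alpha_i}=c_i$, successively for $i=n,\dots,1$. It gives $\ve=O(M)$, and similarly $e=O(M)$. Thus all right sides in (\ref{sys}) and (\ref{aux}) are $O(M)$. By Lemma \ref{L2}(i), any Lipschitz function $u$ of the variables satisfies
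\begin{equation}\label{hold}
|u(t)-u(t-s)|\le Cs^\nu M(t)\qquad(0\le s\le\min\{1,t\}),
\end{equation}
where $\nu$ is the smallest order. If $|u(t)|\ge\delta M(t)$, then $|u|\ge\delta M(t)/2$ on a preceding interval whose length depends only on $\delta$. Hence, for such $u$ and any fixed positive integrable kernel $g$,
\begin{equation}\label{point}
g*|u|^2=o(M^2)\quad\Longrightarrow\quad u=o(M).
\end{equation}

Unless stated otherwise, a convolution evaluated at time $t$ now uses the scale
\[
L=A\,M(t)^{2/\beta},\qquad A\ge1,
\]
which is held fixed inside the convolution. We write $o_*$ for a quantity whose absolute value satisfies $\lim_{A\to\infty}\limsup_{t\to\infty}=0$. Call $f$ \emph{negligible} if $f=O(M)$ and $\chi_L*|f|(t)=o_*M(t)$. We use the following facts.
\begin{itemize}
\item[(N1)] Sums, bounded multiples, fixed delays and convolutions with a fixed integrable kernel preserve negligibility. For delays, double $A$. For convolutions, also truncate the kernel and use that $M$ is nondecreasing.
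\item[(N2)] Suppose $f=O(M)$ and, for each $\delta>0$, $|f|\le\delta M+f_\delta$ at large times with $f_\delta$ negligible. Then $f$ is negligible. This includes $f=o(M)$.
\item[(N3)] If $f$ is negligible, then $m_{\gamma,L}*|f|=o_*M$, by Lemma \ref{L2}(iii) and dominated convergence. In Case II, also $t^{-1}\int_0^t|f|\to0$, as one sees by cutting $[0,t]$ into long intervals of equal length.
\item[(N4)] For $f\ge0$, we have $\chi_L*f(t)\le C\,\chi_L*h*f(t)+L^{-1}\sup_{[0,t]}f$, because $\int_{t-L}^th*f\ge\int_0^1h\cdot\int_{t-L}^{t-1}f$.
\end{itemize}
Finally, if $f$ is bounded and tends to zero, then $\chi_L*f(t)\to0$ and $m_{\gamma,L}*f(t)\to0$ uniformly in $L>0$.

\medskip\noindent\emph{Step 1. The errors are negligible.}
For $\vartheta\in\Theta$ and $i<n$ we have $\varphi_i^\T(\theta-\vartheta)=0$. Therefore (\ref{sys}) gives, pointwise in time,
\begin{equation}\label{basic}
\sum_i\ve_i\D^{\alpha_i}\ve_i+(\hat\theta-\vartheta)^\T\D^\beta\hat\theta
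\le-c|\ve|^2+\big(|d+\varphi_n^\T(\theta-\vartheta)|-\hat D\big)|\ve_n| .
\end{equation}
For a constant $K$, put $f_K=2(K-\hat D)_+|\ve_n|$. Lemma \ref{L1} gives $f_K\le-\xi^{-1}\D^\rho(K-\hat D)_+^2$. Since $(K-\hat D)_+$ is bounded, Lemma \ref{L2}(i) yields
\begin{equation}\label{fK}
\chi_L*f_K\le C_KL^{-\rho}\qquad\text{for all times and all }L>0 .
\end{equation}
Take $\vartheta=\theta$ and $K=\sup|d|$ in (\ref{basic}). By Lemmas \ref{L1} and \ref{L3},
\[
\kappa\,h*|\ve|^2+h*\D^\beta|\hat\theta-\theta|^2\le h*f_K+o(1).
\]
Convolve with $\chi_L$ and use $M^2L^{-\beta}=A^{-\beta}$. This gives
\[
\chi_L*h*|\ve|^2\le C(A^{-\beta}+A^{-\rho})+o(1).
\]
By (N4) and the Cauchy--Schwarz inequality, $M\min\{1,|\ve|\}$ is negligible. Hence $\ve$ is negligible, and by Assumption 1 so is $M(\varphi_i-\varphi_i^0)$. The same computation for (\ref{aux}) gives
\begin{equation}\label{auxE}
\kappa\,h*|e|^2+h*\D^\beta|\eta|^2\le o(1),
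\end{equation}
and shows that $e$ is negligible.

\medskip\noindent\emph{Step 2. The distance to $\mathcal C$ is negligible.}
Let $u$ be one of $\hat\theta$, $\hat D$, $\eta$, or
\[
\int_0^t\D^{\alpha_i}\ve_i=I^{1-\alpha_i}(\ve_i-\ve_i(0)),
\]
or the analogous integral for $e_i$. For fixed $s$, the increment $u(t)-u(t-s)$ is negligible by Step 1, Lemma \ref{L2}(i) and (N1). The constant $\ve_i(0)$ contributes only $o(1)$ to it. These functions all satisfy (\ref{hold}), so a finite net of delays and (N2) show that the oscillation of $u$ on $[t-T,t]$ is negligible for each fixed $T$.

Fix a value $(\phi_1,\dots,\phi_n,\mathsf d)$ of $z^0$ and $\delta>0$. By recurrence, $[t-T,t]$ contains an interval of length $\tau$ on which $z^0$ is within $\delta$ of this value. Average the error equations of (\ref{sys}) and (\ref{aux}) over that interval. Using Step 1, the oscillation bounds and $|\sigma|\le1$, we obtain
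\begin{align*}
|\phi_i^\T(\theta-\hat\theta(t))|+|\phi_i^\T\eta(t)|&\le C\delta M(t)+f_\delta(t),\qquad i<n,\\
|\mathsf d+\phi_n^\T(\theta-\hat\theta(t))|&\le\hat D(t)+C\delta M(t)+f_\delta(t),
\end{align*}
where $f_\delta$ is negligible and $C$ is independent of $\delta$ and of the chosen value. Apply this to a finite $\delta$-net of the range of $z^0$, and use (N2). It follows that $\dist(\hat\theta,\Theta)$, $(G(\hat\theta)-\hat D)_+$ and $\eta\in U$ are negligible. As $G$ is Lipschitz, $\dist((\hat\theta,\hat D),\mathcal C)$ is negligible.

\medskip\noindent\emph{Step 3. From negligible to pointwise small.}
Let $u$ be a negligible Lipschitz function of the variables, and let $\zeta$ be $\ve$ or $e$. Suppose that
\begin{equation}\label{up}
\kappa\,h*|\zeta|^2+h*\D^\beta|u|^2\le g,
\end{equation}
where $m_{\beta,L}*g(t)\to0$ as $t\to\infty$ for each fixed $A$. We claim that $u,\zeta=o(M)$.

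Convolve (\ref{up}) with $L^\beta m_{\beta,L}$. By Lemma \ref{L2}(ii),
\begin{multline*}
\kappa\,m_{\beta,1}*h*|\zeta|^2+h*|u|^2\le m_{\beta,L}*h*|u|^2\\
+|u(0)|^2\,h*\Big(\int_{\cdot}^\infty m_{\beta,L}\Big)+A^\beta M^2\,m_{\beta,L}*g .
\end{multline*}
The first term on the right is $o_*M^2$, by $|u|^2\le CM|u|$, (N1) and (N3). The second is bounded, and tends to zero in Case II, so it is $o(M^2)$ in both cases. The third is $o(M^2)$ for fixed $A$. The left side does not depend on $A$, so it is $o(M^2)$. The claim follows from (\ref{point}).

Applied to (\ref{auxE}), the claim gives $e,\eta=o(M)$.

\medskip\noindent\emph{Step 4. Selection of the limit.}
Put $\ve'=\ve-e$ and $\hat\theta'=\hat\theta-\eta$. Then $(\ve',\hat\theta',\hat D)$ solves (\ref{sys}) with disturbance $d-\varphi_n^\T\eta$. Moreover $\ve_n'=\ve_n$, $\hat\theta'(0)=\theta_0$, and $\ve_i'(0)=0$ for $i<n$. Fix $\vartheta^*\in S$. From (\ref{basic}) for this system, (\ref{res}) and Step 3,
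\[
\sum_i\ve_i'\D^{\alpha_i}\ve_i'+(\hat\theta'-\vartheta^*)^\T\D^\beta\hat\theta'+\xi^{-1}(\hat D-K^*)\D^\rho\hat D\le-\kappa|\ve'|^2+\omega'|\ve_n|,
\]
where $0\le\omega'=o(M)$. Now (\ref{sharp}) and Lemma \ref{L3} give
\begin{multline}\label{sel}
h*\Big[\D^\beta|\hat\theta'-\vartheta^*|^2+k_\beta|\hat\theta'-\theta_0|^2\\
+\xi^{-1}\D^\rho(\hat D-K^*)^2+\xi^{-1}k_\rho(\hat D-D_0)^2\Big]\le h*R,
\end{multline}
with $R=2(\omega'+|\ve_n(0)|k_{\alpha_n})|\ve_n|$.

For $0<\gamma\le\rho$, split the kernel of $I^\gamma$ at $1$ and use $\xi I^\rho|\ve_n|=\hat D-D_0$. This shows that $I^\gamma|\ve_n|=O(M)$. For each $\delta>0$, $R$ is at most $\delta M|\ve_n|$ plus a finite measure of compact support. Since $\gamma<1$, the contribution of that measure to $I^\gamma(h*R)$ tends to zero. Thus
\begin{equation}\label{R}
I^\gamma(h*R)=o(M^2)\qquad(0<\gamma\le\rho).
\end{equation}

Take $\gamma=\min\{\beta,\rho\}$. Write $p=(\hat\theta',\hat D)$, $p_0=(\theta_0,D_0)$ and $p^*=(\vartheta^*,K^*)$, and define a seminorm by
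\[
N(\vartheta,K)^2=\mathbf 1_{\beta\le\rho}\,|\vartheta|^2+\mathbf 1_{\beta\ge\rho}\,\xi^{-1}K^2 .
\]
By (\ref{prog}) and $G\ge D_0$, the point $p^*$ minimizes $N(\cdot-p_0)$ on $\mathcal C$.

Apply $\chi_L*I^\gamma$ to (\ref{sel}). If one estimator has order $\gamma'>\gamma$, discard its nonnegative $k_{\gamma'}$ term. Its other term is $O(L^{\gamma-\gamma'}M^2)=o_*M^2$, by $I^\gamma\D^{\gamma'}=\D^{\gamma'-\gamma}$ and Lemma \ref{L2}(i). What remains is
\begin{equation}\label{key}
\chi_L*h*\Big[N(p-p^*)^2+H\big(N(p-p_0)^2\big)-N(p^*-p_0)^2\Big]\le o_*M^2,
\end{equation}
where
\[
Hf(t)=I^\gamma(k_\gamma f)(t)=\frac{\sin\pi\gamma}{\pi}\int_0^1f(tx)\,x^{-\gamma}(1-x)^{\gamma-1}\,{\rm d}x,\qquad H1=1 .
\]
In Case I, the $H$ term is nonnegative and the constant is $o(M^2)$. In Case II, Step 2 and the minimality of $p^*$ give
\[
N(p-p_0)^2\ge N(p^*-p_0)^2-f
\]
with $f\ge0$ negligible. By (N3), $f(t\,\cdot)\to0$ in measure on $(0,1)$. Since $f$ is bounded, $Hf\to0$. In both cases, (\ref{key}) and (N4) therefore show that $N(p-p^*)$ is negligible.

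For each $\delta>0$ there is $C_\delta$ such that
\[
\dist(\vartheta,S)+(K^*-K)_+\le\delta+C_\delta N\big((\vartheta,K)-p^*\big)\qquad\text{on }\mathcal C .
\]
For $\beta\le\rho$, this holds because $G$ is Lipschitz. For $\beta>\rho$, we have $K\ge G(\vartheta)\ge K^*$. By compactness, $G-K^*$ has a positive lower bound at the points of $\Theta$ at distance $\delta$ from $S$, and by convexity it grows at least linearly beyond them. This proves the inequality. Together with Step 2 and (N2), it shows that
\begin{equation}\label{mean}
\dist(\hat\theta,S)\ \text{ and }\ (K^*-\hat D)_+\ \text{ are negligible.}
\end{equation}

\medskip\noindent\emph{Step 5. Convergence of $\hat\theta$ and $\ve$.}
First, $(K^*-\hat D)_+=o(M)$. This is trivial in Case I. In Case II, since $\D^\rho\hat D\ge0$, Lemma \ref{L2}(ii), (\ref{mean}) and (N3) give
\[
\hat D\ge m_{\rho,L}*\hat D\ge K^*\int_0^tm_{\rho,L}-m_{\rho,L}*(K^*-\hat D)_+=K^*-o_* .
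\]

The function $\dist(\cdot,S)^2$ is convex and $C^1$. Its gradient at $\hat\theta$ is $2(\hat\theta-\vartheta)$, where $\vartheta$ is the nearest point of $S$. Use this $\vartheta$ in (\ref{basic}). By (\ref{res}) and Lemmas \ref{L1} and \ref{L3}, inequality (\ref{up}) holds with
\[
u=\dist(\hat\theta,S),\quad\zeta=\ve,\quad g=h*f+o(1),\quad f=2(K^*+\omega-\hat D)_+|\ve_n| .
\]
In Case II, $f\to0$. In Case I, $f\le f_K$ for some $K$, since $\omega$ is bounded. Then (\ref{fK}) and the factor $e^{-t}$ in $h$ give $\chi_L*h*f\le C\min\{1,L^{-\rho}\}$ for all $L>0$. Since $L\to\infty$ with $t$ in this case, Lemma \ref{L2}(iii) gives $m_{\beta,L}*g\to0$. So Step 3 applies in both cases, and $|\ve|+\dist(\hat\theta,S)=o(M)$.

\medskip\noindent\emph{Step 6. Convergence of $\hat D$.}
By (\ref{res}) and Step 5, $|d+\varphi_n^\T(\theta-\hat\theta)|\le K^*+o(M)$. Put $V=\xi^{-1}(\hat D-K^*)_+^2$, so that $V(0)=0$. The equation for $\ve_n$ and Lemma \ref{L1} give
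\[
2\ve_n\D^{\alpha_n}\ve_n+\kappa\ve_n^2+\D^\rho V\le2\big[(K^*-\hat D)_++o(M)\big]|\ve_n|=o(M)|\ve_n| .
\]
By Lemma \ref{L3}, $h*\D^\rho V\le h*R$, with $R$ of the same form as in Step 4. Apply $I^\rho$ and (\ref{R}) to get $h*V=o(M^2)$. By (\ref{point}), $(\hat D-K^*)_+=o(M)$. With Steps 3 and 5, this proves (\ref{goal}).
\end{proof}

\subsection{Exact identification and accumulated error}
The program (\ref{prog}) becomes explicit when the disturbance reaches both of its extremes at every phase of the regressor.

\begin{corollary}\label{C1}
Let Assumptions 1 and 2 hold, with $d-d^0\to0$ and $\bar d=\sup|d^0|>D_0$. Suppose that, for every value $\phi$ of $\varphi_n^0$, both $(\phi,\bar d)$ and $(\phi,-\bar d)$ lie in the closure of the range of $(\varphi_n^0,d^0)$. Let $B$ be the closed convex hull of the vectors $\pm\varphi_n^0(t)$. Then $S=\{\theta\}$ exactly in the following cases:
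\begin{itemize}
\item $\beta>\rho$;
\item $\beta=\rho$ and $\xi\Lambda^{-1}(\theta-\theta_0)\in(\bar d-D_0)B+U$;
\item $\beta<\rho$ and $\Lambda^{-1}(\theta-\theta_0)\in U$.
\end{itemize}
In these cases $(\ve,\hat\theta,\hat D)\to(0,\theta,\bar d)$ for every $c>0$.
\end{corollary}
\begin{proof}
Here $G(\vartheta)=\bar d+\max_{\phi\in B}\phi^\T(\vartheta-\theta)$. By Assumption 2, its only minimizer on $\Theta$ is $\theta$. Its subdifferential at $\theta$ is $B=-B$, and the normal space of $\Theta$ is $U$. The other two cases are thus the optimality conditions of (\ref{prog}) at $\theta$. When $S=\{\theta\}$, condition (\ref{gain}) holds.
\end{proof}

By Kronecker's theorem, the range condition holds if $\varphi_n^0$ is continuous and periodic and $d^0$ is a sinusoid of incommensurate period.

\begin{corollary}\label{C2}
Under the hypotheses of Theorem \ref{T1}(b),
\[
\int_0^t|\ve_n|=\frac{K^*-D_0+o(1)}{\xi\,\Gamma(2-\rho)}\;t^{1-\rho}.
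\]
In particular, if $K^*>D_0$, sliding on $\ve_n=0$ never becomes permanent.
\end{corollary}
\begin{proof}
We have $\xi I^1|\ve_n|=I^{1-\rho}(\hat D-D_0)$ and $\hat D\to K^*$.
\end{proof}

\begin{remark}
Three points follow from the theorem and its proof.
\begin{itemize}
\item The limits $S$ and $K^*$ do not depend on $\ve(0)$, the plant orders or the gains $c_i$. They depend on $\beta$ and $\rho$ only through the sign of $\beta-\rho$. The choice $\beta=\rho$ is the boundary at which they can jump.
\item The case $\alpha_i=\beta=1$ is included. Under the hypotheses of (b), with $D_0=0$, replacing only the gain integrator of the classical scheme by a fractional one makes the gain tend to the least sufficient value.
\item No stability statement of \cite{Sheng} is used. Its frequency distributed functional is built on an arbitrary upper bound of $|d|$, so it does not single out a limit for $\hat D$.
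\end{itemize}
\end{remark}

\section{Examples}\label{S4}
The limits below are computed from (\ref{prog}); no simulation is involved. Take $n=q=1$, $\theta_0=D_0=0$ and a linear actuator:
\[
\D^\alpha y=v+\varphi(y)\theta+d,\qquad
v=\D^\alpha r-c\ve-\varphi(y)\hat\theta-\hat D\sigma,\qquad\ve=y-r .
\]
This closed loop is exactly (\ref{sys}).

\medskip\noindent Example 1. Let $\varphi\equiv1$, $\theta=1$, $d=2\sin^4t$ and $\Lambda=\xi=1$. The total uncertainty $\theta+d$ has range $[1,3]$, so $G(\vartheta)=1+|\vartheta-2|$ and $\ell=0$. For every $\alpha\in(0,1]$, $c>0$ and $y(0)$, the limits are as follows.
\begin{center}
\begin{tabular}{cccc}
\hline
&$\beta<\rho$&$\beta=\rho$&$\beta>\rho$\\
\hline
$\lim\hat\theta$&$0$&$3/2$&$2$\\
$\lim\hat D$&$3$&$3/2$&$1$\\
\hline
\end{tabular}
\end{center}
The gradient estimate tends neither to the true parameter $1$ nor to the mean $7/4$ of the uncertainty. For $\beta>\rho$ it finds the midpoint of the range.

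\medskip\noindent Example 2. Let $\varphi(y)=\sin y$, $r=\frac\pi2\sin2t$ and $d=\bar d\cos\pi t$, with $\theta,\bar d>0$. Then $\ell=1$, $B=[-1,1]$ and $G(\vartheta)=\bar d+|\theta-\vartheta|$.

For $\beta>\rho$, the estimates converge to $(\theta,\bar d)$ for all positive gains. For $\beta=\rho$, the same holds if $\xi\theta\le\Lambda\bar d$. If instead $\xi\theta>\Lambda\bar d$ and $c>\theta$, they split the total $\theta+\bar d$ in the ratio $\Lambda:\xi$. For $\beta<\rho$ and $c>\theta$, they converge to $(0,\theta+\bar d)$. The output tracks the reference in all these cases.

\section{Conclusions}\label{S5}
Under recurrent excitation and the gain condition (\ref{gain}), the orders of the two update laws decide what the adaptive loop estimates. The estimator of lower order ends as close to its initial value as the data allow, and equal orders give a weighted projection. We have not determined whether $\hat\theta$ converges to a single point when $\beta>\rho$ and the minimizer of $G$ is not unique. It also remains open how far (\ref{gain}) can be weakened, and what the limit is when the input keeps crossing the dead zone and $d$ is not known to be asymptotically recurrent.

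\end{document}
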